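# Shortest Paths in Graphs of Convex Sets: A One-Step Proof of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph of convex sets, a shortest path is chosen together with the positions of its vertices, each within its own convex set. The main theorem of Marcucci, Umenberger, Parrilo, and Tedrake says that a small mixed-integer convex program solves this problem exactly. The known proofs analyze the binary variables first and the continuous variables afterwards. We give a self-contained proof that treats both in one step. Once the slack of each degree constraint is placed on a loop, the program becomes an assignment problem in which every sum has exactly one nonzero term. The indices of these terms give the path, and their values give the vertex positions.

**Key words.** Shortest-path problem, graphs of convex sets, mixed-integer convex programming, perspective formulation, assignment problem.

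**MSC codes.** 90C11, 90C25, 90C35.

## 1. Introduction

The Shortest-Path Problem (SPP) in a Graph of Convex Sets (GCS) combines a discrete and a continuous decision. We select a path in a directed graph and place each of its vertices in a given convex set. Each traversed edge then costs a convex function of the positions of its endpoints. Marcucci, Umenberger, Parrilo, and Tedrake [8] introduced this problem and formulated it as a Mixed-Integer Convex Program (MICP). Their main result [8, Theorem 5.7] is that this formulation is exact.

Two things must be verified. The binary variables of the MICP must describe a path. Moreover, each edge holds its own copies of the positions of its endpoints, and these copies must agree along the path. In this note we read both facts from the same equation.

### 1.1. Contributions

**Proof of exactness (Section 4.2).** We prove [8, Theorem 5.7] under its original hypotheses, including the recovery of the path and of the positions. The proof rests on one observation: if binary numbers add up to one, exactly one of them is nonzero. It uses no flow decomposition, no intermediate nonconvex program, and no polyhedral geometry. The direct proof in [8] is already brief, so our saving is in the number of separate arguments rather than in printed length (see Section 5).

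**Cycles of zero length (Section 4.3).** The rule in [8] for recovering the path presumes that cycles of zero length have been discarded. Our statement makes this explicit, and an example shows that it is necessary.

Appendix A adds a short proof of the hardness result stated without proof in [8, Theorem 3.2].

### 1.2. Related works

**Earlier proofs.** Two proofs of the theorem appear in [8]. One inspects the constraints case by case. The other is geometric and extends a result of Adams and Sherali [1]. Marcucci [7, Theorem 1] later proved the correctness of a related MICP for general graph problems, building on the thesis [6].

**Paths as assignments.** Loops are a classical device for turning the ordinary SPP into an assignment problem. Hoffman and Markowitz [5] already describe this reduction as folklore. We borrow it, and let the loops carry continuous variables as well as flow.

**Disjunctive programming.** Writing a point as a sum of copies, all but one of which are switched off, is the standard mechanism of disjunctive formulations [2, 3]. Our only addition to these two ideas is to notice that, with the loops, the MICP and its recovery rule take exactly this form on each side of every vertex.

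## 2. Problem statement

We keep the setting and notation of [8]. Let $G=(\mathcal V,\mathcal E)$ be a finite directed graph with source $s$ and target $t\neq s$. The edges entering and leaving a vertex $v$ form the sets $\mathcal E_v^{\rm in}$ and $\mathcal E_v^{\rm out}$. As in [8, Section 5.1], no edge enters $s$ or leaves $t$, since no path could use such an edge.

Each vertex $v$ has a nonempty compact convex set $\mathcal X_v\subset\mathbb R^n$. Each edge $e$ has a proper closed convex length $\ell_e:\mathbb R^n\times\mathbb R^n\to[0,\infty]$. A path $p$ has distinct vertices, and $\mathcal E_p$ denotes its edge set. The SPP in GCS is

$$
\begin{aligned}
\text{minimize}\quad & L(p,x):=\sum_{e=(u,v)\in\mathcal E_p}\ell_e(x_u,x_v)\\
\text{subject to}\quad & p\text{ is an }s\text{-}t\text{ path},\qquad x_v\in\mathcal X_v\quad\forall v\in p.
\end{aligned}
\tag{2.1}
$$

Optimal values are infima and may be infinite. An optimal solution is a feasible point that attains a finite optimal value.

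## 3. Convex-analysis background

The MICP is written with perspective operators (see, e.g., [10, Section 8]). We only need their values when the scaling variable is zero or one.

The perspective of a nonempty compact convex set $\mathcal X$ is the cone $\tilde{\mathcal X}:=\{(z,\lambda):\lambda\ge0,\ z\in\lambda\mathcal X\}$, which is closed by compactness. Thus

$$
(z,0)\in\tilde{\mathcal X}\iff z=0,\qquad\quad (z,1)\in\tilde{\mathcal X}\iff z\in\mathcal X. \tag{3.1}
$$

The perspective $\tilde\ell$ of an edge length $\ell$ is the function whose epigraph is the closure of $\{\lambda(w,1,\sigma):\lambda\ge0,\ \ell(w)\le\sigma\}$. It satisfies

$$
\tilde\ell(0,0)=0,\qquad\quad\tilde\ell(w,1)=\ell(w). \tag{3.2}
$$

The first equality holds because this closure contains the origin and its last coordinate is nonnegative. For the second, if $\lambda_k(w_k,1,\sigma_k)\to(w,1,\sigma)$ then $\lambda_k\to1$ and $(w_k,\sigma_k)\to(w,\sigma)$. Since $\ell$ is closed, the closure adds no point with scaling variable equal to one.

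## 4. Mixed-integer convex formulation

We first recall the program and state the theorem. We then give the proof and discuss a degenerate case.

### 4.1. The program

Each edge $e=(u,v)$ has a flow $y_e$ and two vectors $z_e,z'_e\in\mathbb R^n$, its copies of $x_u$ and $x_v$. The MICP of [8] is

$$
\begin{aligned}
\text{minimize}\quad & \sum_{e\in\mathcal E}\tilde\ell_e(z_e,z'_e,y_e) &&&& \text{(4.1a)}\\
\text{subject to}\quad & \sum_{e\in\mathcal E_s^{\rm out}}y_e=\sum_{e\in\mathcal E_t^{\rm in}}y_e=1, &&&& \text{(4.1b)}\\
& \sum_{e\in\mathcal E_v^{\rm out}}y_e\le1, && \forall v\ne s,t, && \text{(4.1c)}\\
& \sum_{e\in\mathcal E_v^{\rm in}}(z'_e,y_e)=\sum_{e\in\mathcal E_v^{\rm out}}(z_e,y_e), && \forall v\ne s,t, && \text{(4.1d)}\\
& (z_e,y_e)\in\tilde{\mathcal X}_u,\quad (z'_e,y_e)\in\tilde{\mathcal X}_v, && \forall e=(u,v)\in\mathcal E, && \text{(4.1e)}\\
& y_e\in\{0,1\}, && \forall e\in\mathcal E. && \text{(4.1f)}
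\end{aligned}
$$

The vertex positions are recovered from the conditions

$$
\begin{aligned}
& x_s=\sum_{e\in\mathcal E_s^{\rm out}}z_e,\qquad x_t=\sum_{e\in\mathcal E_t^{\rm in}}z'_e, &&&& \text{(4.2a)}\\
& x_v-\sum_{e\in\mathcal E_v^{\rm out}}z_e\in\Big(1-\sum_{e\in\mathcal E_v^{\rm out}}y_e\Big)\mathcal X_v, && \forall v\ne s,t. && \text{(4.2b)}
\end{aligned}
$$

These always have a solution $x$, because the sets $\mathcal X_v$ are nonempty. We call an edge *active* if its flow is one.

**Theorem 4.1** ([8, Theorem 5.7]). *Problems (2.1) and (4.1) have the same optimal value. Let $(y,z,z')$ be any optimal solution of (4.1), and let $x$ be any solution of (4.2). Then the active edges contain exactly one $s$-$t$ path $p$, and $(p,x)$ is optimal for (2.1). The active edges outside $p$, if there are any, have length zero at $x$. Setting their variables to zero leaves an optimal solution of (4.1) with $\mathcal E_p=\{e\in\mathcal E:y_e=1\}$.*

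### 4.2. Proof of exactness

*Proof.* Take any feasible point of (4.1) and any solution $x$ of (4.2). At each vertex $v\ne s,t$, add a new loop $o=(v,v)$ that carries the slack:

$$
y_o:=1-\sum_{e\in\mathcal E_v^{\rm out}}y_e,\qquad z_o:=z'_o:=x_v-\sum_{e\in\mathcal E_v^{\rm out}}z_e.
$$

By (4.1c) and (4.2b), the loops satisfy (4.1e) and (4.1f) like all the other edges. Denoting the enlarged edge set by $\mathcal F$, we have

$$
\sum_{e\in\mathcal F_u^{\rm out}}(z_e,y_e)=(x_u,1)\quad\forall u\ne t,
\qquad\quad
\sum_{e\in\mathcal F_v^{\rm in}}(z'_e,y_e)=(x_v,1)\quad\forall v\ne s.
\tag{4.3}
$$

At $s$ and $t$ these equations are (4.1b) and (4.2a). Elsewhere, the first is the definition of the loop, and the second follows from it by (4.1d).

Each sum in (4.3) contains exactly one active edge, and its other terms vanish by (3.1). Hence the active edges define a bijection $\pi:\mathcal V\setminus\{t\}\to\mathcal V\setminus\{s\}$ from tails to heads, and each active edge $e=(u,v)$ has $z_e=x_u\in\mathcal X_u$ and $z'_e=x_v\in\mathcal X_v$.

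Since $\pi$ is injective and never takes the value $s$, the sequence $s,\pi(s),\pi^2(s),\dots$ has no repetition. It must therefore stop, which it can do only at $t$. This is the unique active $s$-$t$ path $p$, and it uses no loop because its vertices are distinct. So $(p,x)$ is feasible for (2.1) and, by (3.2) and $\ell_e\ge0$,

$$
\sum_{e\in\mathcal E}\tilde\ell_e(z_e,z'_e,y_e)=\sum_{e=(u,v)\in\mathcal E:\ y_e=1}\ell_e(x_u,x_v)\ \ge\ L(p,x). \tag{4.4}
$$

Conversely, given a feasible pair $(p,x)$ for (2.1), set $(z_e,z'_e,y_e):=(x_u,x_v,1)$ for $e=(u,v)\in\mathcal E_p$, and set all other variables to zero. Both sides of (4.1d) equal $(x_v,1)$ if $v\in p$ and vanish otherwise, and the remaining constraints are immediate. By (3.2), this point has cost $L(p,x)$.

The two optimal values are therefore equal. If we start from an optimal solution of (4.1), it follows that $(p,x)$ is optimal and that (4.4) is an equality. The active edges of $\mathcal E\setminus\mathcal E_p$ then have length zero. Setting their variables to zero gives the point of the previous paragraph, whose cost $L(p,x)$ is optimal. ∎

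*Remark 4.2.* The loops appear only in the proof, and the program (4.1) is unchanged. Convexity is never used. Its role is to make the relaxation of (4.1) a convex program.

### 4.3. Cycles of zero length

The statement in [8] recovers the path through $\mathcal E_p=\{e:y_e=1\}$, and its proof sets aside the cycles that are disjoint from the path. By Theorem 4.1, this equality holds for every optimal solution when the edge lengths are positive. In general, the cycles must actually be removed.

*Example 4.3.* Let $\mathcal V=\{s,1,2,t\}$ and $\mathcal E=\{(s,t),(s,1),(1,2),(2,1),(2,t)\}$. Take $\mathcal X_s=\mathcal X_1=\mathcal X_2=\{0\}$, $\mathcal X_t=\{1\}$, and $\ell_e(x_u,x_v)=|x_v-x_u|$. Both $s$-$t$ paths have length one. Activating exactly the edges $(s,t)$, $(1,2)$, and $(2,1)$ gives a feasible point of (4.1) with cost one. This point is optimal, but its active edges are not the edge set of a path.

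## 5. Comparison with the earlier proofs

The three earlier arguments known to us all have a discrete part and a separate continuous part.

**The direct proof** [8, Section 5.3] is the closest to ours. It takes as known that a feasible flow is a vertex-disjoint union of a path and cycles, and it discards the cycles by optimality. It then examines in turn the edges off the path, the vertices off the path, the edges on the path, the pairs of consecutive edges, and the recovery conditions. Equation (4.3) replaces the decomposition and these five checks. With the loops, visited and unvisited vertices obey the same equation, and the positions are identified before a path is found.

**The geometric proof** [8, Section 7.3] starts from the same decomposition. It also needs a biconvex formulation, a flow polytope at each vertex, and a lemma showing that the relaxation is exact over the extreme points of that polytope. None of these objects appears above.

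**The proof for general graph problems** [7, Theorem 1] is a short check of two cases, but for a different program. That program has additional vertex variables and conic constraints. It is compared with an intermediate nonconvex problem, and a correct integer formulation of the discrete problem is assumed. To deduce Theorem 4.1 from it, one must still analyze the binary flows, derive the additional conic constraints from (4.1), and pass from linear to convex costs.

The last two arguments have the advantage of applying to other graph problems. Ours is specific to formulations in which at most one unit of flow crosses each vertex.

## 6. Conclusions

We have shown that the exactness of the MICP in [8] follows from one rewriting of its constraints. With the slack placed on loops, the flow constraints and the recovery rule merge into the assignment equations (4.3). The single nonzero term in each equation determines both the path and the vertex positions.

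## Appendix A. Complexity analysis

The other two theorems of [8] concern hardness. Theorem 3.1 there shows that (2.1) is NP-hard. Theorem 3.2 states the same for acyclic graphs, disjoint sets, and positively homogeneous lengths, and its proof is omitted because of its length. A reduction from 3SAT to the acyclic case was later given in [6, Section 9.2], as reported in [9, Section IV]. The reduction below gives both theorems, already on the real line.

We use the NP-completeness of Subset Product [4, Problem SP14]: given positive integers $a_1,\dots,a_m,b$ in binary, decide whether $\prod_{i\in I}a_i=b$ for some $I\subseteq\{1,\dots,m\}$.

**Theorem A.1.** *Problem (2.1) is NP-hard even if $n=1$, the graph is acyclic, the sets are disjoint, and the edge lengths are finite and positively homogeneous.*

*Proof.* Put $a_{m+1}:=1$ and $c:=b+1$. Take the vertices $0,\dots,m+1$, with $s=0$ and $t=m+1$, and an edge $(i,j)$ whenever $i<j$. Define

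$$
\mathcal X_0:=\{1\},\qquad \mathcal X_j:=[c^j,\,bc^j]\quad(1\le j\le m),\qquad \mathcal X_{m+1}:=\{bc^{m+1}\},
$$

$$
\ell_{(i,j)}(x_i,x_j):=\big|\,x_j/c^j-a_jx_i/c^i\,\big|.
$$

The sets are disjoint because $b<c$, the lengths are convex and positively homogeneous, and the instance has polynomial bit length.

The $s$-$t$ paths correspond to the sets $I\subseteq\{1,\dots,m\}$ of their intermediate vertices. A path has length zero exactly when $x_j/c^j=\prod_{i\in I,\ i\le j}a_i$ at each of its vertices $j$. At the target, this requires $\prod_{i\in I}a_i=b$. Conversely, if this product equals $b$, all the partial products lie in $[1,b]$ and these positions are feasible. The minimum in (2.1) is attained by compactness, so it is zero if and only if the Subset Product instance has a solution. ∎
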